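\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}

\title{Sharp Bounds on the Value of Unlabeled Data\\ for Learning Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study by what factor knowledge of the input distribution can reduce the number of labels
needed to PAC learn halfspaces in $\R^d$. Golovnev, P\'al and Sz\"or\'enyi left this factor open
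between $\Omega(1)$ and $O(d)$. We show that if the two learners' errors are allowed to differ by a
sufficiently large constant factor, then at accuracy $\varepsilon$ the largest possible saving is
$\min(d,1/\varepsilon)$, up to a factor $\log(1/\varepsilon)$ in the second term. It is therefore
bounded independently of $d$ at any fixed accuracy, and it is $\Theta(d)$ once
$\varepsilon\le 1/(d\log d)$. We also show that a large saving requires a degenerate distribution.
For \emph{every} distribution which gives no mass to hyperplanes, a learner who knows the distribution
needs $\Omega(d/\varepsilon)$ labels, with an absolute constant. This matches the distribution-free
upper bound and was previously known for uniform and log-concave distributions.
\end{abstract}

\section{Introduction}
Unlabeled data is usually much cheaper than labeled data, and a basic problem in learning theory is to
quantify how many labels it can save (see \cite{mey,gopfert} and the references therein). A clean form of
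this problem was proposed by Ben-David, Lu and P\'al \cite{blp}. One compares an ordinary supervised learner
with a learner who has unlimited unlabeled data, and who therefore knows the input distribution exactly, as in
the model of Benedek and Itai \cite{benedek}. No relation between the distribution and the target is assumed.
In this work we carry out this comparison for halfspaces.

We first fix the notation. The class of halfspaces in $\R^d$ is
\begin{equation}
  \cH_d := \{x\mapsto \sgn(a\cdot x+b):~a\in\R^d,~b\in\R\},
\end{equation}
where $\sgn(0)=1$. Note that it contains both constant functions. Given a Borel probability measure $\mu$ on
$\R^d$, the distance between two classifiers $g,h:\R^d\to\{\pm1\}$ is
$\rho_\mu(g,h):=\mu\{x:g(x)\ne h(x)\}$. A learner receives $m$ independent points drawn from $\mu$, labeled
by a target $h\in\cH_d$, and outputs a classifier $g$. Learners are measurable and may be randomized, and
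their output need not be a halfspace.

For a family $\cP$ of distributions, let $m(\cP,\varepsilon,\delta)$ be the least $m$ for which a single
learner satisfies
\begin{equation}
  \Prob\big(\rho_\mu(g,h)>\varepsilon\big)\le\delta\qquad\text{for all $\mu\in\cP$ and all $h\in\cH_d$.}
\end{equation}
If $\cP=\{\mu\}$ the learner may depend on $\mu$, and we write $m(\mu,\varepsilon,\delta)$. We omit $\delta$
when $\delta=1/4$. The value of unlabeled data is measured by the \emph{gap}
\begin{equation}\label{gap-definition}
  \Gamma_K(d,\varepsilon):=\sup_{\cP}\ \frac{m(\cP,K\varepsilon)}{\sup_{\mu\in\cP}m(\mu,\varepsilon)}.
\end{equation}
Here $K\ge 1$ is a constant factor which the supervised learner is allowed to lose in accuracy.

In \cite{blp} it is shown that knowing the distribution saves only a constant factor for some basic classes
on the real line under continuous distributions, and it is conjectured that this phenomenon is general.
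Darnst\"adt, Simon and Sz\"or\'enyi \cite{dss} proved that the gap can be unbounded for classes of infinite
VC-dimension, and they bounded it in terms of the VC-dimension when this is finite. Golovnev, P\'al and
Sz\"or\'enyi \cite{gps} showed that the gap has order $\log d$ for the class of coordinate projections on
$\{0,1\}^d$. They asked for its size for larger classes, halfspaces among them, for which only the bounds
$\Omega(1)$ and $O(d)$ were available. A relaxed form of the comparison for general classes has recently been
studied by Dughmi and Pour \cite{dughmi}. We remark that the gap is not monotone in the class, so the
result for projections gives no lower bound for halfspaces.

An upper bound on the gap requires lower bounds on $m(\mu,\varepsilon,\delta)$ for each individual $\mu$.
The distribution-free sample complexity of $\cH_d$ has order $(d+\log(1/\delta))/\varepsilon$
\cite{ehkv,hanneke}, but the lower bound in \cite{ehkv} uses one specially constructed distribution. Long
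\cite{long} proved the same lower bound for the uniform distribution on the sphere, and Balcan and Long
\cite{balcanlong} extended it to log-concave distributions. Let us say that $\mu$ is in \emph{general position}
if every affine hyperplane has measure zero. Our first result is that all such distributions are as hard as the
worst case.

\begin{theorem}\label{general-position-theorem}
  There are absolute constants $c,C>0$ such that for every $d\ge1$, every $\mu$ in general position on
  $\R^d$, and all $0<\varepsilon\le c$ and $0<\delta\le1/4$,
  \begin{equation}
    c\,\frac{d+\log(1/\delta)}{\varepsilon}\le m(\mu,\varepsilon,\delta)\le
    C\,\frac{d+\log(1/\delta)}{\varepsilon}.
  \end{equation}
  Moreover, every $\varepsilon$-cover of $\cH_d$ with respect to $\rho_\mu$ has at least
  $(c/\varepsilon)^d$ elements.
\end{theorem}

The upper bound is attained without knowledge of $\mu$ \cite{hanneke}, and even by the support vector machine
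\cite{bhmz}. Thus the conjecture of \cite{blp} holds for realizable learning of halfspaces under all
distributions in general position, with a constant that does not depend on the dimension. This covers every
distribution with a density, with no condition on its moments, smoothness or shape.

For arbitrary distributions we have the following bound. Write $\tilde x=(x,1)\in\R^{d+1}$. By the support
vector machine we mean the learner which outputs $x\mapsto\sgn(w\cdot\tilde x)$, where $w$ is the shortest
vector satisfying $y_i\,w\cdot\tilde x_i\ge1$ for all examples $(x_i,y_i)$.

\begin{theorem}\label{gap-upper-theorem}
  There are absolute constants $C$ and $K_0$ with the following property. Let $\mu$ be any distribution on
  $\R^d$, let $0<\varepsilon<1/2$, and let
  \begin{equation}
    M\ge C\min(d,1/\varepsilon)\,m(\mu,\varepsilon).
  \end{equation}
  Then for every target in $\cH_d$, the support vector machine trained on $M$ examples has error at most
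  $K_0\varepsilon$ with probability at least $3/4$.
\end{theorem}

In view of Theorem \ref{general-position-theorem}, one might expect that the factor $\min(d,1/\varepsilon)$
can be removed. Our next result shows that it cannot, whichever supervised learner is used and however large the
constant $K$ is.

\begin{theorem}\label{gap-lower-theorem}
  For every $K\ge1$ there is a constant $C_K$ such that the following holds. If $k$ is an integer with
  $C_K\le k\le d$ and $0<\varepsilon\le1/(k\log k)$, then there is a family $\cP$ of distributions on $\R^d$ with
  \begin{equation}
    \sup_{\mu\in\cP}m(\mu,\varepsilon)\le\frac{C_K}{\varepsilon}
    \qquad\text{and}\qquad
    m(\cP,K\varepsilon)\ge\frac{k}{C_K\,\varepsilon}.
  \end{equation}
\end{theorem}

Together, the last two theorems answer the question of \cite{gps} for halfspaces.

\begin{corollary}\label{gap-corollary}
  For every $K\ge K_0$ there is a $c_K>0$ such that for all $d\ge1/c_K$ and $0<\varepsilon\le c_K$,
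  \begin{equation}
    c_K\min\left(d,\frac{1}{\varepsilon\log(1/\varepsilon)}\right)\le\Gamma_K(d,\varepsilon)\le
    C\min\left(d,\frac1\varepsilon\right),
  \end{equation}
  where $C$ is an absolute constant. In particular, the gap is $\Theta(1)$ as $d\to\infty$ with $\varepsilon$
  fixed, and it is $\Theta(d)$ when $\varepsilon\le1/(d\log d)$.
\end{corollary}
\begin{proof}
  The support vector machine does not depend on $\mu$, so Theorem \ref{gap-upper-theorem} gives the upper
  bound. For the lower bound, apply Theorem \ref{gap-lower-theorem} with
  $k=\min(d,\lfloor1/(\varepsilon\log(1/\varepsilon))\rfloor)$.
\end{proof}

Some loss of accuracy is necessary for a dimension-free bound. If we insist on $K=1$, then a very small advantage
over random guessing produces a gap of order at least $d$ at every accuracy.

\begin{theorem}\label{no-slack-theorem}
  There is an absolute constant $c>0$ such that $\Gamma_1(d,\varepsilon)\ge cd$ for all $d\ge8$ and
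  $0<\varepsilon\le1/5$.
\end{theorem}

We have not closed the logarithmic gap in $1/\varepsilon$ in Corollary \ref{gap-corollary}. The distributions
used in Theorem \ref{gap-lower-theorem} have atoms, and we do not know whether atoms are necessary.

Theorem \ref{general-position-theorem} is proved in Section \ref{general-position-section} and Theorem
\ref{gap-upper-theorem} in Section \ref{upper-section}. Section \ref{lower-section} contains the constructions for
Theorems \ref{gap-lower-theorem} and \ref{no-slack-theorem}. Throughout, logarithms are natural and $n=d+1$.

\section{Proof of the Lower Bound in General Position}\label{general-position-section}
As in \cite{long}, we compare the number of targets which must be told apart with the number of labelings of
the sample, which is about $(em/d)^d$. For this to give a sharp result we need a prior on $\cH_d$ under which
every $\varepsilon$-ball has mass at most $(C\varepsilon)^d$, with exactly this exponent and with $C$
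independent of $d$ and $\mu$.

A natural candidate is the hyperplane through $d$ random points. The sampling technique of Clarkson and Shor
\cite{clarksonshor} bounds the mass of a ball under this prior in terms of the number of facets of a random cone.
However, a cone with $M$ generators can have on the order of $M^{\lfloor d/2\rfloor}$ facets, and this loses
half of the exponent. We will therefore keep only those $d$-tuples which span a large solid angle for every
choice of signs. A convex cone has at most $C^d$ facets of this kind, however many generators it has.

To find such tuples we put the distribution in radial isotropic position. This goes back to Barthe
\cite{barthe} and Forster \cite{forster}, and has been used to design learning algorithms for halfspaces in
\cite{hklm,dkt}. We need the following version for general measures.

\begin{lemma}[\cite{blyz}]\label{isotropic-lemma}
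  Let $\nu$ be a Borel probability measure on $\R^N\setminus\{0\}$ such that $\nu(U)<\dim(U)/N$ for every
  linear subspace $U$ with $0<\dim U<N$. Then there is an invertible matrix $A$ such that, for $x\sim\nu$, the
  unit vector $u=Ax/|Ax|$ satisfies $\E\,uu^T=I/N$.
\end{lemma}

If $\mu$ is in general position, then the law of $\tilde x$ gives measure zero to each proper subspace of
$\R^n$, so the lemma applies. The map $x\mapsto A\tilde x/|A\tilde x|$ is injective and identifies $\cH_d$ with
the signs of linear functions on $\R^n$. For the rest of this section we may thus assume that $\mu$ is a measure
on the unit sphere of $\R^n$ which vanishes on proper subspaces, that $\E\,xx^T=I/n$, and that the targets are the
functions $\sgn(w\cdot x)$.

Let $z=(z_1,\dots,z_d)$ be linearly independent vectors. The \emph{solid angle} $\omega(z)$ is the measure of the
cone they generate under the standard Gaussian measure on their span. If $\vol(z)$ denotes the $d$-dimensional
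volume of the parallelepiped they span, then a change of variables gives
\begin{equation}\label{solid-angle-formula}
  \omega(z)=(2\pi)^{-d/2}\vol(z)\int_{[0,\infty)^d}\exp\Big(-\tfrac12\Big|\sum_{i=1}^dt_iz_i\Big|^2\Big)\,dt.
\end{equation}

\begin{lemma}\label{wide-tuple-lemma}
  There is an absolute constant $c_1>0$ such that the set $G$ of linearly independent $d$-tuples $z$ with
  \begin{equation}
    \omega(\sigma_1z_1,\dots,\sigma_dz_d)\ge c_1^d\qquad\text{for all $\sigma\in\{\pm1\}^d$}
  \end{equation}
  satisfies $\mu^d(G)\ge c_1^d$.
\end{lemma}
\begin{proof}
  Set $q_i=(n-i+1)/(2n)$ for $i=1,\dots,d$, and note that $\prod_iq_i=n!/(2n)^d\ge(2e)^{-n}$. If $U$ is a
  subspace of dimension $i-1$, then $\dist(x,U)^2$ takes values in $[0,1]$ and has mean $2q_i$ by isotropy. Hence
  \begin{equation}\label{far-from-span}
    \mu\{x:\dist(x,U)^2\ge q_i\}\ge q_i.
  \end{equation}

  We select a tuple from an infinite sequence $x_1,x_2,\dots$ of independent samples from $\mu$. Let $T_0=0$, let
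  $T_i$ be the first $t>T_{i-1}$ with $\dist(x_t,\spn(z_1,\dots,z_{i-1}))^2\ge q_i$, and put $z_i=x_{T_i}$. By
  construction, $\vol(z)\ge(2e)^{-n/2}$. By \eqref{far-from-span}, the law of $z$ has density at most $(2e)^n$ with
  respect to $\mu^d$, and $\E(T_i-T_{i-1})\le1/q_i$. Therefore
  \begin{equation}\label{waiting-time-bound}
    \E\sum_{i=1}^dT_i\le\sum_{i=1}^d\frac{d-i+1}{q_i}\le2nd.
  \end{equation}

  Next consider
  \[
    D:=\sup_{|v|=1}\sum_{t\ge1}e^{-t/n}|v\cdot x_t|.
  \]
  For each unit vector $v$ the sum has mean at most $\sqrt n$, since $\E|v\cdot x_t|\le n^{-1/2}$ and
  $\sum_te^{-t/n}\le n$. Let $r_t$ be independent random signs. Symmetrization and the contraction principle
  (see \cite{ledouxtalagrand}, Chapters 4 and 6) give
  \begin{equation}\label{weighted-sum-bound}
    \E D\le\sqrt n+2\,\E\Big|\sum_{t\ge1}r_te^{-t/n}x_t\Big|
    \le\sqrt n+2\Big(\sum_{t\ge1}e^{-2t/n}\Big)^{1/2}\le3\sqrt n.
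  \end{equation}

  By \eqref{waiting-time-bound}, \eqref{weighted-sum-bound} and Markov's inequality, with probability at least
  $1/2$ we have both $\sum_iT_i\le8nd$ and $D\le12\sqrt n$. On this event the box $\prod_i[0,e^{-T_i/n}]$ has
  volume at least $e^{-8d}$. For every $t$ in this box and every $\sigma\in\{\pm1\}^d$,
  \[
    \Big|\sum_it_i\sigma_iz_i\Big|\le\sup_{|v|=1}\sum_ie^{-T_i/n}|v\cdot x_{T_i}|\le D\le12\sqrt n.
  \]
  Restricting the integral in \eqref{solid-angle-formula} to the box, we get
  \[
    \omega(\sigma_1z_1,\dots,\sigma_dz_d)\ge(2\pi)^{-d/2}(2e)^{-n/2}e^{-8d}e^{-72n}
    \qquad\text{for all $\sigma$}.
  \]
  By the density bound, the tuples with this property have $\mu^d$-measure at least $\frac12(2e)^{-n}$. The
  lemma follows because $n\le2d$.
\end{proof}

For $z\in G$, let $h_z(x)=\sgn\det(z_1,\dots,z_d,x)$. This is a halfspace whose boundary is the span of $z$. Our
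prior $\pi$ is the measure $\mu^d$ conditioned on $G$.

\begin{lemma}\label{small-ball-lemma}
  There is an absolute constant $C_1\ge1$ such that for every classifier $g$ and every $0<\varepsilon\le1/2$,
  \begin{equation}
    \pi\{z:\rho_\mu(h_z,g)\le\varepsilon\}\le(C_1\varepsilon)^d.
  \end{equation}
\end{lemma}
\begin{proof}
  Let $G_g=\{z\in G:\rho_\mu(h_z,g)\le\varepsilon\}$. Draw $M=\lceil d/\varepsilon\rceil$ independent points
  $x_1,\dots,x_M$ from $\mu$. Almost surely any $n$ of them are linearly independent. For a $d$-element set
  $J\subset\{1,\dots,M\}$, let $x_J$ be the corresponding tuple in increasing order of the indices. Call $J$
  \emph{exposed} if $x_J\in G_g$ and $h_{x_J}(x_j)=g(x_j)$ for all $j\notin J$. The points outside of $J$ are
  independent of $x_J$, so the expected number of exposed sets is at least
  \begin{equation}\label{exposed-lower-bound}
    \binom Md\,\mu^d(G_g)\,(1-\varepsilon)^{M-d}\ge\varepsilon^{-d}e^{-4d}\mu^d(G_g).
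  \end{equation}
  Here we used $\binom Md\ge(M/d)^d$, $1-\varepsilon\ge e^{-2\varepsilon}$ and $M\le2d/\varepsilon$.

  We now bound the number of exposed sets from above. Let $Q$ be the convex cone generated by the vectors
  $g(x_j)x_j$, $j=1,\dots,M$. Suppose that $J$ is exposed and write $h_{x_J}(x)=\sgn(w_J\cdot x)$ with $|w_J|=1$.
  The inner product $w_J\cdot g(x_j)x_j$ is zero for $j\in J$ and positive for $j\notin J$. So $Q$ lies in the
  halfspace $\{y:w_J\cdot y\ge0\}$, and
  \[
    F_J:=Q\cap w_J^\perp
  \]
  is a face of $Q$, generated by the vectors $g(x_j)x_j$ with $j\in J$. Different exposed sets give different faces,
  and different faces have disjoint relative interiors.

  Let $R_J$ be the set of points $f-tw_J$, where $t>0$ and $f$ lies in the relative interior of $F_J$. The point of
  $Q$ nearest to $f-tw_J$ is $f$. Consequently the sets $R_J$ are pairwise disjoint. The standard Gaussian measure of
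  $R_J$ in $\R^n$ is half of the solid angle of $F_J$, and this is at least $c_1^d/2$ because $x_J\in G$. Thus there
  are at most $2c_1^{-d}$ exposed sets.

  Comparing with \eqref{exposed-lower-bound} gives $\mu^d(G_g)\le2(e^4\varepsilon/c_1)^d$. It remains to divide by
  $\mu^d(G)\ge c_1^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general-position-theorem}]
  The upper bound holds for all distributions by \cite{hanneke}, since $\cH_d$ has VC-dimension $d+1$. The bound on
  covers is immediate from Lemma \ref{small-ball-lemma}.

  For the lower bound, put $c_2=1/(4eC_1)$ and let $\varepsilon\le c_2$, so that
  $m_0:=\lfloor c_2d/\varepsilon\rfloor\ge d$. Consider a learner with at most $m_0$ examples, and let the target be
  $h_z$ with $z\sim\pi$. Condition on the sample points and on the randomness of the learner, both of which are
  independent of $z$. Halfspaces induce at most
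  \[
    2\sum_{i=0}^d\binom{m_0-1}{i}\le2\Big(\frac{em_0}{d}\Big)^d
  \]
  labelings of the sample \cite{cover}, so the learner has at most this many possible outputs. By Lemma
  \ref{small-ball-lemma}, the probability that one of them is within $\varepsilon$ of $h_z$ is at most
  \[
    2\Big(\frac{eC_1\varepsilon m_0}{d}\Big)^d\le2\cdot4^{-d}\le\frac12.
  \]
  Hence the learner fails on some target with probability at least $1/2$, and
  $m(\mu,\varepsilon,\delta)\ge c_2d/\varepsilon$.

  Finally, since hyperplanes have measure zero, a halfspace can be moved continuously to obtain two targets at distance
  exactly $3\varepsilon$. No output is within $\varepsilon$ of both, and they give $m$ examples the same labels with
  probability $(1-3\varepsilon)^m$. A successful learner must therefore have $(1-3\varepsilon)^m\le2\delta$, which
  gives $m\ge c\log(1/\delta)/\varepsilon$. Averaging the two lower bounds completes the proof.
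\end{proof}

\section{Proof of the Upper Bound on the Gap}\label{upper-section}
In this section we identify $x$ with $\tilde x$ and regard $\mu$ as a measure on $\R^n\setminus\{0\}$. Note that
$m(\mu,\varepsilon)\ge1$ for $\varepsilon<1/2$, because both constant functions are possible targets. The main step
is to show that a distribution which is easy to learn when it is known must be concentrated on a low-dimensional
subspace.

\begin{lemma}\label{subspace-lemma}
  There is an absolute constant $C_2$ such that for every $\mu$ and every $0<\varepsilon<1/2$ there is a linear subspace
  $V\subset\R^n$ with
  \begin{equation}
    \dim V\le C_2\,m(\mu,\varepsilon)\qquad\text{and}\qquad\mu(\R^n\setminus V)\le C_2\,\varepsilon.
  \end{equation}
\end{lemma}
\begin{proof}
  We take $C_2=10^8$. Put $m=m(\mu,\varepsilon)$ and $\lambda=1/(C_2m)$, and choose $V$ to maximize
  $\mu(V)-\lambda\dim V$. A maximizer exists since $V\mapsto\mu(V)$ is upper semicontinuous on each Grassmannian.
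  Comparison with the zero subspace shows that $\dim V\le1/\lambda=C_2m$. Let $p=\mu(\R^n\setminus V)$, and suppose
  for a contradiction that $p>C_2\varepsilon$.

  Let $N=n-\dim V$ and let $P:\R^n\to\R^N$ be a linear map with kernel $V$. Write $\mu'$ for $\mu$ conditioned on the
  complement of $V$, write $\E'$ for the expectation over $x\sim\mu'$, and set $\kappa=p/\lambda$. The maximality of $V$
  implies that
  \[
    \mu'\{x:Px\in U\}\le\frac{\dim U}{\kappa}\qquad\text{for every subspace $U\subset\R^N$}.
  \]
  In particular $\kappa\le N$. Mix the law of $Px$, with weight $\kappa/(2N)$, with the standard Gaussian measure. The
  mixture gives a proper subspace $U$ mass at most $\dim(U)/(2N)$, so Lemma \ref{isotropic-lemma} applies to it.
  Discarding the Gaussian part, we obtain a matrix $A$ for which $u(x)=APx/|APx|$ satisfies
  \begin{equation}\label{sub-isotropic}
    \E'\,uu^T\preceq\frac2\kappa\,I.
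  \end{equation}
  For a classifier $g$ define $v_g=\E'[g(x)u(x)]$. By \eqref{sub-isotropic} we have $|v_g|^2\le2/\kappa$.

  Let $w$ be a standard Gaussian vector in $\R^N$, and take the target $h_w(x)=\sgn(w\cdot APx)$. It equals $1$ on $V$.
  Let $g$ be the output of a learner which attains $m(\mu,\varepsilon)$. We estimate the probability that
  $w\cdot v_g\ge1/200$ in two ways.

  For each $x\notin V$ the variable $w\cdot u(x)$ is standard Gaussian, so its absolute value is less than $1/50$ with
  probability at most $1/50$. By Markov's inequality, each of the events
  \[
    \mu'\{x:|w\cdot u(x)|<1/50\}\ge1/2\qquad\text{and}\qquad\E'(w\cdot u)^2\ge25
  \]
  has probability at most $1/25$. Suppose that neither occurs and that the learner succeeds. Then
  $\rho_{\mu'}(g,h_w)\le\varepsilon/p\le10^{-8}$, and the Cauchy--Schwarz inequality gives
  \[
    w\cdot v_g\ge\E'|w\cdot u|-2\,\rho_{\mu'}(g,h_w)^{1/2}\big(\E'(w\cdot u)^2\big)^{1/2}
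    \ge\frac1{100}-\frac1{1000}.
  \]
  We conclude that
  \begin{equation}\label{correlation-lower-bound}
    \Prob(w\cdot v_g\ge1/200)\ge\frac34-\frac2{25}=0.67.
  \end{equation}

  On the other hand, condition on the sample points and on the randomness of the learner, and let $S$ be the number of
  sample points outside of $V$. The output $g$ lies in a set $\mathcal G$ of at most $2^S$ classifiers which does not
  depend on $w$. Fix $g_0\in\mathcal G$ independently of $w$ and let
  \[
    \Delta=\max_{g'\in\mathcal G}\ w\cdot(v_{g'}-v_{g_0})\ge0.
  \]
  This is a maximum of at most $2^S$ centered Gaussians of variance at most $8/\kappa$, so its conditional mean is at
  most $4\sqrt{S/\kappa}$. Since $\E S=mp=\kappa/C_2$, we get $\E\Delta\le4\cdot10^{-4}$. Therefore
  \[
    \Prob(w\cdot v_g\ge1/200)\le\Prob(w\cdot v_{g_0}>0)+\Prob(\Delta\ge1/200)\le0.5+0.08,
  \]
  which contradicts \eqref{correlation-lower-bound}.
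\end{proof}

\begin{proof}[Proof of Theorem \ref{gap-upper-theorem}]
  Let $h$ be the target and $g$ the output of the support vector machine. We start from the classical leave-one-out bound
  (see \cite{vapnik}, Chapter 10), in the form
  \begin{equation}\label{leave-one-out}
    \E\,\rho_\mu(g,h)\le\frac{\E\rank(\tilde x_1,\dots,\tilde x_{M+1})}{M+1}.
  \end{equation}
  To see this, train on $M+1$ examples. The constraints are feasible, since a small increase of the bias of $h$ separates
  the examples strictly. By the optimality conditions and Carath\'eodory's theorem for cones, the solution is a
  nonnegative combination of linearly independent vectors $y_i\tilde x_i$ whose constraints are active. Deleting any
  other example leaves the solution unchanged. So the number of examples which are misclassified when left out is at most
  the rank, and \eqref{leave-one-out} follows by exchangeability.

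  Put $m=m(\mu,\varepsilon)$. For a sufficiently large $C$, the hypothesis implies that $M\ge C_2m/\varepsilon$ or
  $M\ge8(d+1)m$. In the first case, let $V$ be given by Lemma \ref{subspace-lemma}. The rank in \eqref{leave-one-out} is at
  most $\dim V$ plus the number of points outside of $V$. Hence $\E\,\rho_\mu(g,h)\le(1+C_2)\varepsilon$, and Markov's
  inequality gives the claim with $K_0=4(1+C_2)$.

  In the second case we use the two-point argument which underlies the general bound in \cite{dss}. If two halfspaces are at
  distance $r>2\varepsilon$, then no output is within $\varepsilon$ of both. This forces $(1-r)^m\le1/2$, and so
  $r\ge1/(2m)$. Since $g$ is a halfspace, \eqref{leave-one-out} now gives
  \[
    \Prob\big(\rho_\mu(g,h)>2\varepsilon\big)\le\Prob\Big(\rho_\mu(g,h)\ge\frac1{2m}\Big)
    \le\frac{2m(d+1)}{M+1}\le\frac14.\qedhere
  \]
\end{proof}

\section{Proof of the Lower Bounds on the Gap}\label{lower-section}
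As in \cite{dss,gps}, the distribution will single out the target from among many decoys. The difficulty for halfspaces is
that \emph{all} of them must be easy to learn once the distribution is known. To arrange this we put most of the mass on
$O(k)$ atoms. Their labels are seen quickly, and they determine the target up to a small error in the Gaussian measure. The
remaining mass is a Gaussian which has been stretched in a hidden direction. A learner who knows this direction has only
three parameters left to fit, while a learner who does not must first find it.

We work in $\R^k$, regarded as a subspace of $\R^d$, and let $\gamma$ be the standard Gaussian measure on $\R^k$. Given
$L>0$ and a unit vector $u$, let $\nu_u$ be the law of
\begin{equation}\label{stretched-gaussian}
  X=Z+Lsu,\qquad\text{where $Z\sim\gamma$ and $s$ is uniform on $[-1,1]$, independently}.
\end{equation}
It is important that the constant $\eta$ in the next lemma depends on neither $k$ nor $L$.

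\begin{lemma}\label{three-parameter-lemma}
  For every $0<\xi\le1/2$ there is an $\eta=\eta(\xi)>0$ with the following property. If $h$ and
  $h_0=\sgn(a_0\cdot x+b_0)$ are halfspaces with $\rho_\gamma(h,h_0)<\eta$, then for every $L$ and $u$ there is a halfspace
  $h'=\sgn(a'\cdot x+b)$ with $a'\in\spn(a_0,u)$ and $\rho_{\nu_u}(h,h')\le4\xi$.
\end{lemma}
\begin{proof}
  Let $\Phi$ be the standard normal distribution function and set $\eta=\frac12\Phi(-(1+1/\xi)/\xi)$. Write
  $h=\sgn(a\cdot x+b)$. If $a=0$ we take $h'=h$, so assume that $|a|=1$. Let $a'$ be the orthogonal projection of $a$ onto
  $\spn(a_0,u)$.

  Suppose first that $|b|\ge1/\xi$. With $t=La\cdot u=La'\cdot u$ we have
  \[
    a\cdot X+b=a\cdot Z+(ts+b),\qquad a'\cdot X+b=a'\cdot Z+(ts+b).
  \]
  For every $r\ge0$ we have $\Prob(|ts+b|\le r)\le2r/|b|$. Indeed, if $r<|b|/2$, then this event is empty unless
  $|t|\ge|b|/2$, in which case its probability is at most $r/|t|$. The two signs can differ only if
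  $|ts+b|\le|a\cdot Z|+|a'\cdot Z|$. Conditioning on $Z$, we obtain $\rho_{\nu_u}(h,h')\le4/|b|\le4\xi$.

  Now suppose that $|b|<1/\xi$. Write $a=a_1+a_2$ with $a_1\in\spn(a_0)$ and $a_2\perp a_0$. We claim that $|a_2|\le\xi$. If
  not, condition on $a_0\cdot Z$, which determines $h_0(Z)$ and $a_1\cdot Z$. With probability at least $1/2$ we have
  $|a_1\cdot Z|\le1$, and in that case $h(Z)$ takes each of its two values with conditional probability at least
  $\Phi(-(1+1/\xi)/\xi)$. This would give $\rho_\gamma(h,h_0)\ge\eta$, and the claim follows.

  Thus $|a-a'|\le\xi$ and $|a'|\ge1/2$. The vector $a-a'$ is orthogonal to $u$ and to $a'$, so
  $(a-a')\cdot X=(a-a')\cdot Z$ is independent of $a'\cdot X$. The latter variable has density at most
  $1/(\sqrt{2\pi}|a'|)\le1$. Hence
  \[
    \rho_{\nu_u}(h,h')\le\Prob\big(|a'\cdot X+b|\le|(a-a')\cdot Z|\big)\le2\xi.\qedhere
  \]
\end{proof}

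\begin{proof}[Proof of Theorem \ref{gap-lower-theorem}]
  Set $\xi=1/(20K)$, let $\eta$ be given by Lemma \ref{three-parameter-lemma}, and put $p=4K\varepsilon$. By taking $C_K$ large
  we may assume that $p\le1/2$. Let $L\ge16$ be a constant depending only on $K$, to be chosen at the end, and put $\tau=L/16$.

  We first choose the atoms. Symmetric differences of two halfspaces in $\R^k$ form a class of VC-dimension $O(k)$. By the
  $\varepsilon$-net theorem \cite{hausslerwelzl,behw}, there is an integer $C_3=C_3(\eta)$ such that a set $B$ of $C_3k$
  independent samples from $\gamma$ has the following property with probability at least $2/3$:
  \begin{equation}\label{net-property}
    \text{any two halfspaces which agree on $B$ are at $\rho_\gamma$-distance less than $\eta$.}
  \end{equation}
  Let $q(x)=\Prob(u\cdot x\ge\tau)$, where $u$ is uniform on the unit sphere. The mean of $q$ under $\gamma$ is
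  $\Phi(-\tau)\le\frac12e^{-\tau^2/2}$. So with probability at least $1/2$ the set $B$ also satisfies
  \begin{equation}\label{few-positive-atoms}
    \frac1{|B|}\sum_{x\in B}q(x)\le e^{-\tau^2/2}.
  \end{equation}
  Fix a set $B$ with both properties. Our family $\cP$ consists of the distributions
  \begin{equation}
    \mu_u=(1-p)\,\mathrm{Unif}(B)+p\,\nu_u,\qquad|u|=1.
  \end{equation}

  Consider a learner who knows $u$. Let $\ell$ be a sufficiently large absolute multiple of $\xi^{-2}$. With probability at
  least $0.9$, a sample of size $O(|B|\log|B|+\ell/p)$ contains every point of $B$ and at least $\ell$ points drawn from
  $\nu_u$. Since $k\log k\le1/\varepsilon$, this size is at most $C_K/\varepsilon$. The learner uses the labels of $B$ alone to
  pick a halfspace $h_0=\sgn(a_0\cdot x+b_0)$ consistent with them. It then minimizes the empirical error on the points from
  $\nu_u$ over all halfspaces whose normal vector lies in $\spn(a_0,u)$.

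  This class has VC-dimension at most $3$. By \eqref{net-property} and Lemma \ref{three-parameter-lemma}, it contains a halfspace
  within $4\xi$ of the target in $\rho_{\nu_u}$, whatever the target is. By uniform convergence, the minimizer is within $5\xi$ of
  the target with probability at least $0.9$. The learner outputs the observed labels on $B$ and the minimizer elsewhere. Its
  error is then at most $5\xi p=\varepsilon$, so $m(\mu_u,\varepsilon)\le C_K/\varepsilon$.

  Now consider a learner who does not know $u$ and receives $M$ examples. Let $u$ be uniform on the sphere and let the target be
  \[
    h_u(x)=\sgn(u\cdot x-\tau).
  \]
  We show first that a fixed classifier $g$ is accurate for very few $u$. In the notation of \eqref{stretched-gaussian}, the label
  $h_u(X)$ can differ from $\sgn(s)$ only if $L|s|\le|u\cdot Z|+\tau$. This has probability at most $(1+\tau)/L\le1/8$. If
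  $\rho_{\mu_u}(g,h_u)\le K\varepsilon=p/4$, then $\rho_{\nu_u}(g,h_u)\le1/4$, and therefore
  \[
    \psi_g(u):=\E\big[\sgn(s)\,g(Z+Lsu)\big]\ge1-2\Big(\frac14+\frac18\Big)=\frac14.
  \]
  The function $\psi_g$ is odd. It is also $L$-Lipschitz, because the total variation distance between $Z+v$ and $Z+v'$ is at most
  $|v-v'|/2$. By L\'evy's concentration inequality on the sphere (see \cite{ledouxtalagrand}, Chapter 1), for $k\ge4$ and every
  fixed $g$ we have
  \begin{equation}\label{few-directions}
    \Prob\big(\rho_{\mu_u}(g,h_u)\le K\varepsilon\big)\le e^{-\Lambda},\qquad\Lambda:=\frac{c_3k}{L^2},
  \end{equation}
  where $c_3>0$ is an absolute constant.

  Next we bound the mutual information $\mathcal I$ between $u$ and the labeled sample. Which draws are atoms, and which atoms they
  are, is independent of $u$. The expected number of other draws is $Mp$. Each of them contributes at most
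  $\mathrm{KL}(\nu_u\,\|\,\gamma)\le L^2/2$ through its position, by convexity of the relative entropy, and at most $\log2$ through
  its label. The labels of the atoms contribute at most the entropy of the restriction of $h_u$ to $B$. A bit with mean $q$ has
  entropy at most $2\sqrt q$, so \eqref{few-positive-atoms} and Jensen's inequality give
  \begin{equation}\label{information-bound}
    \mathcal I\le MpL^2+2C_3k\,e^{-\tau^2/4}.
  \end{equation}

  By Fano's inequality and \eqref{few-directions}, the learner succeeds with probability at most $(\mathcal I+\log2)/\Lambda$.
  Recall that $\tau=L/16$ and that $C_3$ does not depend on $L$. We can thus choose $L$ so large that the last term of
  \eqref{information-bound} is at most $\Lambda/4$. We then take $C_K$ so large that $\log2\le\Lambda/4$ for $k\ge C_K$. A success
  probability of $3/4$ now forces $MpL^2\ge\Lambda/4$, that is,
  \[
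    M\ge\frac{c_3}{16KL^4}\cdot\frac k\varepsilon.\qedhere
  \]
\end{proof}

For the last theorem we flatten the Gaussian in the hidden direction instead of stretching it.

\begin{proof}[Proof of Theorem \ref{no-slack-theorem}]
  We first observe that there are an absolute constant $\ell$ and a number $\beta=\beta(d)\in(0,1/10]$ such that, under the
  standard Gaussian measure on $\R^d$, any halfspace can be learned to error $1/2-\beta$ from $\ell$ examples with probability at
  least $0.9$. If at least $90\%$ of the labels are equal, output that label. Otherwise output $\sgn(v\cdot x)$, where
  $v=\sum_iy_ix_i$.

  To check this, we may assume that the target is $\sgn(a\cdot x+b)$ with $|a|=1$. For large $\ell$, the label frequencies are
  within $0.05$ of their means with probability at least $0.97$. On this event the first rule has error at most $0.15$, and the
  second rule is used only if $|b|\le2$. For such $b$, the variables $y_i\,a\cdot x_i$ have mean
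  $\sqrt{2/\pi}\,e^{-b^2/2}\ge0.1$ and variance at most $1$. So for large $\ell$, with probability at least $0.95$, we have
  $a\cdot v\ge1$ and $|v|\le100\ell\sqrt d$. The error of $\sgn(v\cdot x)$ is a continuous function of $(a\cdot v/|v|,\,b)$ which is
  less than $1/2$ whenever $a\cdot v>0$. Compactness now provides $\beta$.

  Put $p=\varepsilon/(1/2-\beta)$, so that $2\varepsilon\le p\le5\varepsilon/2\le1/2$. For a small $\sigma>0$ and a unit vector
  $u$, let $\gamma_u$ be the centered Gaussian measure with covariance $I-(1-\sigma^2)uu^T$. Let $\cP$ consist of the distributions
  $\mu_u$ which put mass $1-p$ on the origin and distribute the rest according to $\gamma_u$. A learner who knows $u$ can memorize
  the label of the origin, transform $\gamma_u$ linearly into the standard Gaussian, and apply the rule above. Hence
  $m(\mu_u,\varepsilon)\le C/\varepsilon$ for an absolute constant $C$ and every $\sigma$.

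  For the lower bound, let $u$ be uniform on the sphere and let the target be $h_u(x)=\sgn(u\cdot x)$. The label of the origin is
  always $1$. Draw $j\le d-2$ points from $\gamma_u$ and let $\mathbf X$ be the $j\times d$ matrix with these rows. Given
  $\mathbf X$, the density of $u$ on the sphere is proportional to
  \[
    \exp\big(-(\sigma^{-2}-1)|\mathbf Xu|^2/2\big).
  \]
  For a fixed $\mathbf X$ of full rank and a uniform $u$, the density of $\mathbf Xu$ is bounded, and it is continuous and positive
  at the origin. It follows that, as $\sigma\to0$, the conditional law of $\mathbf Xu/\sigma$ tends to the standard Gaussian on
  $\R^j$, locally uniformly over matrices of full rank. At the same time, the law of $\mathbf X$ converges weakly to a law
  concentrated on such matrices. Thus the joint law of the points and their labels is within $o(1)$ in total variation of one in
  which the labels are independent fair signs, independent of $\mathbf X$.

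  Suppose that a learner has seen at most $d-4$ points from $\gamma_u$ and outputs $g$. Applying the last statement to these points
  and two further points $x,x'\sim\gamma_u$, we get
  \[
    \E\big(1-2\rho_{\gamma_u}(g,h_u)\big)^2=\E\big[g(x)h_u(x)g(x')h_u(x')\big]=o(1),
  \]
  uniformly over learners. We fix $\sigma$ so small that, in this situation, $\rho_{\gamma_u}(g,h_u)\le1/2-\beta$ has probability
  less than $1/4$. If $M\le d/(4p)$, then with probability at least $1/2$ a sample of size $M$ contains at most $d/2\le d-4$ points
  from $\gamma_u$. The learner then has error at most $\varepsilon$ with probability less than $3/4$. Therefore
  $m(\cP,\varepsilon)\ge d/(4p)\ge d/(10\varepsilon)$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{balcanlong} M.-F. Balcan and P. M. Long, \emph{Active and passive learning of linear separators under log-concave
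distributions}, Conference on Learning Theory, 2013.

\bibitem{barthe} F. Barthe, \emph{On a reverse form of the Brascamp--Lieb inequality}, Inventiones Mathematicae \textbf{134} (1998).

\bibitem{blp} S. Ben-David, T. Lu, and D. P\'al, \emph{Does unlabeled data provably help? Worst-case analysis of the sample
complexity of semi-supervised learning}, Conference on Learning Theory, 2008.

\bibitem{benedek} G. M. Benedek and A. Itai, \emph{Learnability with respect to fixed distributions}, Theoretical Computer Science
\textbf{86} (1991).

\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, \emph{Learnability and the Vapnik--Chervonenkis
dimension}, Journal of the ACM \textbf{36} (1989).

\bibitem{blyz} K. J. B\"or\"oczky, E. Lutwak, D. Yang, and G. Zhang, \emph{Affine images of isotropic measures}, Journal of
Differential Geometry \textbf{99} (2015).

\bibitem{bhmz} O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, \emph{Proper learning, Helly number, and an optimal SVM
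bound}, Conference on Learning Theory, 2020.

\bibitem{clarksonshor} K. L. Clarkson and P. W. Shor, \emph{Applications of random sampling in computational geometry, II},
Discrete \& Computational Geometry \textbf{4} (1989).

\bibitem{cover} T. M. Cover, \emph{Geometrical and statistical properties of systems of linear inequalities with applications in
pattern recognition}, IEEE Transactions on Electronic Computers \textbf{14} (1965).

\bibitem{dss} M. Darnst\"adt, H. U. Simon, and B. Sz\"or\'enyi, \emph{Unlabeled data does provably help}, Symposium on Theoretical
Aspects of Computer Science, 2013.

\bibitem{dkt} I. Diakonikolas, D. M. Kane, and C. Tzamos, \emph{Forster decomposition and learning halfspaces with noise}, Advances
in Neural Information Processing Systems, 2021.

\bibitem{dughmi} S. Dughmi and A. F. Pour, \emph{Relatively smart: A new approach for instance-optimal learning}, arXiv:2603.01346
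(2026).

\bibitem{ehkv} A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, \emph{A general lower bound on the number of examples needed
for learning}, Information and Computation \textbf{82} (1989).

\bibitem{forster} J. Forster, \emph{A linear lower bound on the unbounded error probabilistic communication complexity}, Journal of
Computer and System Sciences \textbf{65} (2002).

\bibitem{gps} A. Golovnev, D. P\'al, and B. Sz\"or\'enyi, \emph{The information-theoretic value of unlabeled data in semi-supervised
learning}, International Conference on Machine Learning, 2019.

\bibitem{gopfert} C. G\"opfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, and R. Urner, \emph{When can unlabeled data
improve the learning rate?}, Conference on Learning Theory, 2019.

\bibitem{hanneke} S. Hanneke, \emph{The optimal sample complexity of PAC learning}, Journal of Machine Learning Research
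\textbf{17} (2016).

\bibitem{hausslerwelzl} D. Haussler and E. Welzl, \emph{$\varepsilon$-nets and simplex range queries}, Discrete \& Computational
Geometry \textbf{2} (1987).

\bibitem{hklm} M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, \emph{Point location and active learning: Learning halfspaces
almost optimally}, Symposium on Foundations of Computer Science, 2020.

\bibitem{ledouxtalagrand} M. Ledoux and M. Talagrand, \emph{Probability in Banach spaces}, Springer, 1991.

\bibitem{long} P. M. Long, \emph{On the sample complexity of PAC learning half-spaces against the uniform distribution}, IEEE
Transactions on Neural Networks \textbf{6} (1995).

\bibitem{mey} A. Mey and M. Loog, \emph{Improvability through semi-supervised learning: A survey of theoretical results},
arXiv:1908.09574 (2019).

\bibitem{vapnik} V. N. Vapnik, \emph{Statistical learning theory}, Wiley, 1998.

\end{thebibliography}
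\end{document}
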